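# The Graphs on Which the Damped Overlapping Subgraph Estimator Converges for All Measurement Covariances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vector-valued variables at the nodes of a graph are to be estimated from noisy measurements of their differences along the edges. The *Overlapping Subgraph Estimator* (OSE) of Barooah, da Silva and Hespanha seeks the best linear unbiased estimate by a damped iteration on two-hop subgraphs. Its convergence under link failures was proved for measurement covariances that are all diagonal or all equal.

We determine, in every dimension $k\ge2$, the graphs on which this restriction can be dropped. Suppose that delays are bounded and that every node updates at every iteration. If the graph of unknown nodes has none of four five-node graphs as an induced subgraph, then for all covariances, enough damping makes OSE converge geometrically. Otherwise there are covariances for which it diverges at every damping, even without failures. For triangle-free graphs we give a sufficient damping that depends only on $k$ and the delay bound, and is within a factor of five of the best such bound.

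On arbitrary graphs, OSE converges for every damping, under asynchronous updates and unbounded delays, when the squared anisotropy of the covariances is below the spectral gap of an associated random walk. Applied blockwise, this condition includes both earlier cases. An example with time-varying delays shows that it is sharp up to a constant factor.

## 1 Introduction

Localization and time synchronization in sensor networks lead to the following estimation problem. Each node $u$ of a directed *measurement graph* $\mathbf G=(\mathbf V,\mathbf E)$ carries a variable $x_u\in\mathbb R^k$, which is known only if $u$ is a *reference node*. Each edge $(u,v)$ provides a measurement

$$\zeta_{uv}=x_u-x_v+\epsilon_{uv}. \tag{1}$$

The noise vectors are uncorrelated, with zero mean and known positive definite covariances $P_{uv}$. The goal is to compute the best linear unbiased estimate $\hat{\mathbf x}^*$ by communication between neighbors.

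In the OSE algorithm [1], each node repeatedly solves the estimation problem on its two-hop subgraph and moves a fraction $\lambda\in(0,1]$ of the way towards the result. Theorem 1 of [1] states that OSE converges to $\hat{\mathbf x}^*$ if the number of consecutive failures of each link is bounded and the covariances are all diagonal or all equal. The simulations in [1] converged without this assumption on the covariances, which raises the question of when it is needed.

In this paper we prove three results about the unmodified algorithm.

1. For $k\ge2$, we characterize the graphs on which a suitable $\lambda$ makes OSE converge whatever the covariances are (Theorem 1).
2. When the unknown nodes span no triangle, we give an explicit range of $\lambda$ that is independent of the network size, the degrees and the covariances (Theorem 2).
3. On every graph, we replace the assumption of [1] by a strictly weaker quantitative one, remove the bound on consecutive failures, and keep the whole range $0<\lambda\le1$ (Theorem 3).

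The first two results concern bounded delays, with every node updating at every iteration. The third contains the theorem of [1].

### 1.1 Motivation and Related Work

**General Covariances.** A range and bearing measurement has an error ellipse aligned with the line between the two sensors. Different edges therefore have differently oriented covariances. Localization, one of the two applications that motivate OSE, is thus typically outside the assumption of [1].

**Distributed Computation.** A Jacobi algorithm for (1) was proposed in [2]; see [3] for an overview of the problem. Carli *et al.* [4] prove exponential convergence of an asynchronous consensus algorithm for scalar variables. General convex costs can be handled by other methods, such as relaxed ADMM under random losses [5] and gradient tracking under bounded delays [6]. These results do not address OSE.

**Schwarz Methods.** OSE is a restricted additive Schwarz method [7] with one subdomain per node. The classical convergence theory [8, 9] rests on nonnegativity properties such as those of M-matrices, which general covariances destroy. The closest result for general positive definite systems is due to Shin, Zavala and Anitescu [10]. They prove synchronous and asynchronous convergence when the overlap is large enough relative to the conditioning. In OSE the overlap is a single layer, however ill-conditioned the problem is. The difficulty of energy arguments for restricted Schwarz methods is discussed in [11]. We know of no earlier characterization of the graphs on which OSE can be made to converge.

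**Borrowed Tools.** We use Olariu's description of paw-free graphs [12]. The matrix $D-WD^{-1}W$ below is the one in the squaring identity of Peng and Spielman [13]. The descent argument for bounded delays and the maximum-norm argument for unbounded delays follow Bertsekas and Tsitsiklis [14]. Lemma 4 rests on a matrix form of Kantorovich's inequality (cf. [15]). The use of adversarial delays to destabilize an iteration goes back to Chazan and Miranker [16].

### 1.2 Organization

Section 2 describes the optimal estimate. Section 3 describes the algorithm, states the theorems and proves their convergence claims. Section 4 constructs the examples that prove their divergence claims. Section 5 concludes.

## 2 The Optimal Estimate

Let $\mathbf U$ be the set of unknown nodes. We assume that every weakly connected component of $\mathbf G$ contains a reference. The *weight* $W_{uv}=W_{vu}$ is the sum of the inverse covariances of the edges joining $u$ and $v$, and is zero if there are none. Any positive definite weights on adjacent pairs arise from some covariances. Put $D_u=\sum_{v\in\mathbf V}W_{uv}$, and define the block matrices

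$$D=\operatorname{diag}(D_u)_{u\in\mathbf U},\qquad W=(W_{uv})_{u,v\in\mathbf U},\qquad \mathcal L=D-W.$$

From now on, vectors indexed by $\mathbf U$ are extended by zero at the references. Then

$$J(x):=x^T\mathcal Lx=\sum_{\{u,v\}}(x_u-x_v)^TW_{uv}(x_u-x_v), \tag{2}$$

so $\mathcal L\succ0$. The optimal estimate minimizes the weighted least squares cost of (1). The cost of any other estimate $\hat{\mathbf x}$ exceeds the minimum by $J(e)$, where $e=\hat{\mathbf x}-\hat{\mathbf x}^*$ is its *error*.

We write $\mathbf G_U$ for the undirected graph induced on $\mathbf U$, and $N[u]$ for the set consisting of $u$ and its neighbors in $\mathbf G_U$. The Euclidean norm is $|\cdot|$, and $\|x\|_S^2=x^TSx$.

## 3 Distributed Computation of the Optimal Estimate

### 3.1 The Overlapping Subgraph Estimator Algorithm

Node $u$ treats its stored estimates of the nodes at distance two as exact. It computes the optimal estimates for $N[u]$ and keeps its own component. If the stored estimates have errors $x_v$, the errors $y$ of this computation solve the *local problem*

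$$\text{minimize } J(y)\quad\text{subject to}\quad y_v=x_v\ \text{ for } v\in\mathbf U\setminus N[u]. \tag{3}$$

The solution satisfies $(\mathcal Ly)_v=0$ for $v\in N[u]$. We define the block matrix $H$ by $y_u=\sum_vH_{uv}x_v$. The block $H_{uv}$ vanishes unless $u$ and $v$ are at distance two in $\mathbf G_U$, so the values at more distant nodes play no role.

The *$h$-hop* algorithm of [1] replaces $N[u]$ by the unknown nodes within distance $h-1$ of $u$ in $\mathbf G$. Except in Theorem 3(a), we take $h=2$.

### 3.2 Asynchronous Updates and Link Failures

If node $u$ updates at iteration $t\ge0$, then

$$e_u(t+1)=(1-\lambda)e_u(t)+\lambda\sum_vH_{uv}\,e_v(s_{uv}(t)), \tag{4}$$

where $s_{uv}(t)\le t$ is the time stamp of its stored estimate of $v$. Otherwise $e_u(t+1)=e_u(t)$. A negative time stamp refers to the initial guess that $u$ made for $v$. The *initial data* are $e(0)$ and the errors of these guesses.

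The update times and time stamps form a *schedule*. We use three kinds.

- A schedule is *admissible* if every node updates infinitely often and every $s_{uv}(t)\to\infty$.
- It is *$\tau$-bounded* if every node updates at every iteration and $t-s_{uv}(t)\le\tau$.
- It has *constant delay* $\tau$ if, in addition, $s_{uv}(t)=t-\tau$ always.

Synchronous operation without failures has constant delay 1 or 2, depending on how iterations are indexed. If each link fails fewer than $\ell_d$ times in a row, each hop adds at most $\ell_d-1$ to the delay. The schedule is then $2\ell_d$-bounded.

### 3.3 Correctness

We say that OSE *converges* if $e(t)\to0$ for all initial data. It *diverges* if $e(t)$ is unbounded for all initial data outside a proper linear subspace. By linearity, one unbounded trajectory is enough for divergence.

An *obstruction* is a set of five nodes $a,b,c,d,w$ of $\mathbf G_U$ such that

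$$aw,\ wb,\ wc,\ bc,\ bd\ \text{ are edges},\qquad ab,\ ac,\ cd\ \text{ are not}.$$

The pairs $dw$ and $da$ are unrestricted. The four possible induced graphs are known as the bull, the dart, the house and the gem.

**Assumption 1.** *The graph $\mathbf G_U$ has no obstruction.* □

**Theorem 1 (Correctness for all covariances).** *Let $k\ge2$.*

*(a) If Assumption 1 holds, then for all covariances and every $\tau\ge0$ there is $\lambda_0\in(0,1]$ such that OSE converges geometrically for every $\lambda\in(0,\lambda_0)$ and every $\tau$-bounded schedule.*

*(b) If Assumption 1 fails, there are covariances for which OSE diverges for every $\lambda\in(0,1]$ and every constant delay $\tau\ge0$.* □

In part (a), $\lambda_0$ may depend on the graph and the covariances. For triangle-free graphs, which include trees and rectangular grids, it can be chosen independently of both.

**Theorem 2 (Triangle-free graphs).** *Let $\lambda\in(0,1]$ and $\tau\ge0$.*

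*(a) If $\mathbf G_U$ is triangle-free and*

$$\lambda\big(k+1+2\tau\sqrt{k^2+k}\,\big)<2,$$

*then OSE converges geometrically for all covariances and every $\tau$-bounded schedule.*

*(b) If $\lambda\big(k+1+\tau(k-1)\big)>2$, there is an instance in which $\mathbf G_U$ is a star and OSE diverges under constant delay $\tau$.* □

The two thresholds for $\lambda$ coincide at $\tau=0$. For $k\ge2$ their ratio is at most $2\sqrt6<5$.

On the remaining graphs, some condition on the covariances is unavoidable. We say that the weights have *anisotropy at most* $\theta\in[0,1)$, relative to positive numbers $g_{uv}=g_{vu}$, if

$$(1-\theta)g_{uv}I\preceq W_{uv}\preceq(1+\theta)g_{uv}I \tag{5}$$

for all adjacent $u,v$. Set $g_{uv}=0$ for other pairs and $q_{uv}=g_{uv}/\sum_{w\in\mathbf V}g_{uw}$. The matrix $Q=(q_{uv})_{u,v\in\mathbf U}$ describes a random walk absorbed at the references. Its *gap* $\gamma$ is one minus its spectral radius, and is always positive.

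**Assumption 2.** *For some invertible $T$, the matrices $T^TW_{uv}T$ are block diagonal with a common block structure, possibly a single block. Each block satisfies (5), with its own $g$ and $\theta$, and has $\theta^2<\gamma$.* □

**Theorem 3 (Correctness on all graphs).**

*(a) Under Assumption 2, $h$-hop OSE converges for every $h\ge1$, every $\lambda\in(0,1]$ and every admissible schedule. If $\rho<1$ exceeds $(1-\gamma)/(1-\theta^2)$ for every block, then under $\tau$-bounded schedules*

$$|e(t)|^2=O\big((1-\lambda+\lambda\rho^h)^{t/(\tau+1)}\big).$$

*(b) For every sufficiently small $\theta>0$, there is an instance with $k=2$ that satisfies (5) with $\theta^2<21\gamma$ and has the following property. For every $\lambda\in(0,1]$, OSE diverges under some schedule that is $\tau$-bounded for some $\tau$ and has nondecreasing time stamps.* □

*Remark 1.* Blocks of size one have $\theta=0$. Assumption 2 therefore holds for diagonal covariances, with $T=I$, and for covariances all equal to $P$, with $T=P^{1/2}$. This recovers the theorem of [1]. The direct bound $\|D_u^{-1}W_{uv}\|\le q_{uv}(1+\theta)/(1-\theta)$ would give convergence only for $\theta<\gamma/(2-\gamma)$, whereas Theorem 3 allows $\theta<\sqrt\gamma$. □

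### 3.4 Graphs Without an Obstruction

Nodes $u,v$ are *twins* if $N[u]=N[v]$. Let $\bar{\mathbf G}$ be obtained from $\mathbf G_U$ by merging each class of twins into one node. It is isomorphic to the subgraph induced by one representative of each class.

**Lemma 1.** *Assumption 1 holds if and only if every component of $\bar{\mathbf G}$ is triangle-free or complete multipartite.*

*Proof.* A *paw* is a triangle $wbc$ together with a node $a$ adjacent only to $w$. Olariu [12] proved that a graph has no induced paw if and only if each of its components is triangle-free or complete multipartite.

Suppose that representatives $a,w,b,c$ induce a paw in $\bar{\mathbf G}$. Since $b$ and $c$ are not twins, we may assume that there is $d\in N[b]\setminus N[c]$. This node differs from the other four and completes an obstruction. Conversely, in an obstruction no two of $a,w,b,c$ are twins, so their classes induce a paw. □

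**Lemma 2.** *Under Assumption 1, $I-H=S^{-1}K$ for some symmetric positive definite matrices $S$ and $K$.*

*Proof.* Both $\mathcal L$ and $H$ split over the components of $\mathbf G_U$, so we assume that it is connected. Partition all matrices by twin classes. The nodes of a class $C$ share one local problem, whose solution $y$ satisfies $y_C=(Hx)_C$.

Suppose first that $\bar{\mathbf G}$ is triangle-free. Write $\mathcal L=\mathcal D-\mathcal W$, where $\mathcal D$ is the block diagonal part, and set

$$K=\mathcal D-\mathcal W\mathcal D^{-1}\mathcal W=(I+\mathcal W\mathcal D^{-1})\mathcal L. \tag{6}$$

The quadratic form of $\mathcal D+\mathcal W$ is (2) with $x_u-x_v$ replaced by $x_u+x_v$ on edges between different classes. If it vanishes, then $|x_u|=|x_v|$ on every edge, and hence $x=0$. Thus $-\mathcal D\prec\mathcal W\prec\mathcal D$. The symmetric matrix $A=\mathcal D^{-1/2}\mathcal W\mathcal D^{-1/2}$ therefore has norm less than one, and $K=\mathcal D^{1/2}(I-A^2)\mathcal D^{1/2}\succ0$.

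Since $\mathcal Ly$ vanishes on $C$ and on the adjacent classes, (6) gives $(Ky)_C=0$. Adjacent classes have no common neighbor, so $K_{CC'}=0$ when $C'$ is adjacent to $C$. Consequently

$$y_C=-K_{CC}^{-1}\sum_{C'\ne C}K_{CC'}x_{C'}. \tag{7}$$

Suppose next that $\bar{\mathbf G}$ is complete multipartite, and let $X_1,\dots,X_p\subseteq\mathbf U$ be the unions of the classes in its parts. For $u\in C\subseteq X_i$ we have $N[u]=C\cup(\mathbf U\setminus X_i)$. Minimizing $J$ over the variables outside $X_i$ leaves the quadratic form of the Schur complement $K_i\succ0$ of $\mathcal L$ on $X_i$. Minimizing that form over $C$ gives (7), with $K=\operatorname{diag}(K_1,\dots,K_p)$.

In both cases, take $S=\operatorname{diag}(K_{CC})$. □

**Lemma 3.** *Let $I-H=S^{-1}K$ with $S,K\succ0$. Suppose that $K\preceq\alpha S$ and that*

$$\sum_{u,v}\big|(Sx)_u^TH_{uv}z_v\big|\le\beta\|x\|_S\|z\|_S\quad\text{for all }x,z. \tag{8}$$

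*If $\lambda(\alpha+2\tau\beta)<2$, then (4) converges geometrically under every $\tau$-bounded schedule.*

*Proof.* Put $\Delta(t)=e(t+1)-e(t)$ and $\delta_t=\|\Delta(t)\|_S$. For $t\ge\tau$, (4) can be written as

$$Ke(t)=-\lambda^{-1}S\Delta(t)-Sr(t),\qquad r_u(t)=\sum_vH_{uv}\sum_{j=1}^{t-s_{uv}(t)}\Delta_v(t-j). \tag{9}$$

By (8), $|\Delta(t)^TSr(t)|\le\beta\delta_t\sum_{j=1}^\tau\delta_{t-j}$. Hence

$$\begin{aligned}\|e(t+1)\|_K^2-\|e(t)\|_K^2&=2\Delta(t)^TKe(t)+\|\Delta(t)\|_K^2\\&\le\Big(\alpha+\tau\beta-\frac2\lambda\Big)\delta_t^2+\beta\sum_{j=1}^\tau\delta_{t-j}^2.\end{aligned}$$

It follows that

$$\Phi(t)=\|e(t)\|_K^2+\beta\sum_{j=1}^\tau(\tau+1-j)\delta_{t-j}^2$$

satisfies $\Phi(t+1)\le\Phi(t)-c_1\delta_t^2$, with $c_1=2/\lambda-\alpha-2\tau\beta>0$.

Equation (9) also gives $\Phi(t)\le c_2\sum_{j=0}^\tau\delta_{t-j}^2$, with $c_2$ independent of $t$ and of the schedule. For $t\ge2\tau$ we obtain

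$$\Phi(t+1)\le\Phi(t)\le\frac{c_2}{c_1}\big(\Phi(t-\tau)-\Phi(t+1)\big).$$

Thus $\Phi(t+1)\le\frac{c_2}{c_1+c_2}\Phi(t-\tau)$. □

*Proof of Theorem 1(a).* Finite constants $\alpha$ and $\beta$ exist for the matrices of Lemma 2. Apply Lemma 3. □

### 3.5 Triangle-Free Graphs

*Proof of Theorem 2(a).* The first case of Lemma 2 applies with single nodes in place of classes. It gives $K=D-WD^{-1}W$ and $S=\operatorname{diag}(K_{uu})$. The left side of (8) becomes $\sum_{u\ne v}|x_u^TK_{uv}z_v|$. We show that one can take $\alpha=k+1$ and $\beta=\sqrt{k^2+k}$.

For $w\in\mathbf U$, define a block matrix indexed by all neighbors of $w$ in $\mathbf G$:

$$K^w_{uv}=\mathbf 1_{u=v}W_{uw}-W_{uw}D_w^{-1}W_{wv}.$$

Then

$$x^TKz=\sum_{w\in\mathbf U}x^TK^wz+\sum_{w\notin\mathbf U}\sum_ux_u^TW_{uw}z_u. \tag{10}$$

The last sum is a positive semidefinite block diagonal form. If $w$ has one neighbor, then $K^w=0$.

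Suppose that $w$ has $n_w\ge2$ neighbors. The matrix $\Pi$ with blocks $\Pi_{uv}=W_{uw}^{1/2}D_w^{-1}W_{wv}^{1/2}$ is an orthogonal projection of rank $k$. Let $\Theta$ be the block diagonal part of $I-\Pi$. Since $W_{uw}\prec D_w$, we have $0\prec\Theta\preceq I$. Write

$$K^w=\Lambda^TF\Lambda,\qquad F=\Theta^{-1/2}(I-\Pi)\Theta^{-1/2},\qquad\Lambda=\Theta^{1/2}\operatorname{diag}(W_{uw}^{1/2}).$$

The diagonal blocks of $F$ are identity matrices. Hence $\operatorname{tr}F=n_wk$ and $|\Lambda x|^2=\sum_ux_u^TK^w_{uu}x_u$.

The kernel of $F$ has dimension $k$. Its nonzero eigenvalues are those of $(I-\Pi)\Theta^{-1}(I-\Pi)\succeq I-\Pi$, so they have the form $1+\nu_i$ with $\nu_i\ge0$. The trace gives $\sum_i\nu_i=k$. Therefore

$$F\preceq(k+1)I,\qquad\|F-I\|_{\rm Frob}^2=k+\sum_i\nu_i^2\le k+k^2.$$

The first inequality gives $x^TK^wx\le(k+1)|\Lambda x|^2$. The second, with Cauchy–Schwarz, gives

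$$\sum_{u\ne v}|x_u^TK^w_{uv}z_v|\le\sum_{u\ne v}\|F_{uv}\|_{\rm Frob}\,|(\Lambda x)_u|\,|(\Lambda z)_v|\le\sqrt{k^2+k}\;|\Lambda x|\,|\Lambda z|.$$

By (10), the sum of $|\Lambda x|^2$ over $w$ is at most $\|x\|_S^2$. Summing the two bounds over $w$, and using Cauchy–Schwarz again for the second, gives the claimed $\alpha$ and $\beta$. Lemma 3 completes the proof. □

*Remark 2.* Triangle-freeness was used only to identify OSE with the update $y_u=-K_{uu}^{-1}\sum_{v\ne u}K_{uv}x_v$. On any graph, node $u$ can perform this update with the messages of OSE. In the equation of each neighbor, it substitutes stored estimates for its other neighbors. Theorem 2(a) holds on all graphs for this variant. □

### 3.6 Arbitrary Graphs

An average with matrix weights can be longer than every vector being averaged. The next lemma shows that the excess is only of second order in $\theta$.

**Lemma 4.** *Let $q_v\ge0$ sum to one, let $M_v$ be symmetric with $(1-\theta)I\preceq M_v\preceq(1+\theta)I$, and put $\bar M=\sum_vq_vM_v$. If $\bar My=\sum_vq_vM_vx_v$, then*

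$$|y|^2\le\frac1{1-\theta^2}\sum_vq_v|x_v|^2.$$

*Proof.* From $(M_v-I)^2\preceq\theta^2I$ and $(\bar M-(1-\theta^2)I)^2\succeq0$ we get

$$\sum_vq_vM_v^2\preceq2\bar M-(1-\theta^2)I\preceq\frac{\bar M^2}{1-\theta^2}.$$

With $\xi=\bar M^{-1}y$, Cauchy–Schwarz gives

$$|y|^2=\sum_vq_v(M_v\xi)^Tx_v\le\frac{|y|}{\sqrt{1-\theta^2}}\Big(\sum_vq_v|x_v|^2\Big)^{1/2}.\qquad\square$$

*Proof of Theorem 3(a).* After the substitution $x_u=Tx_u'$, both (3) and (4) split over the blocks. It suffices to treat one block. Since $\rho(1-\theta^2)>1-\gamma$, the vector

$$\phi=\sum_{j\ge0}\big(\rho(1-\theta^2)\big)^{-j}Q^j\mathbf 1$$

is finite and positive, and $Q\phi\le\rho(1-\theta^2)\phi$.

Consider the local problem of $u$, with stored errors satisfying $|x_v|^2\le B\phi_v$. Let $m_j$ be the maximum of $|y_v|^2/\phi_v$ over the unknown nodes within distance $j$ of $u$. At each free node $v$ we have $(\mathcal Ly)_v=0$. Lemma 4, applied there with the matrices $W_{vw}/g_{vw}$, gives $m_j\le\rho m_{j+1}$ for $j<h$. Also

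$$m_h\le\max(m_{h-1},B)\le\max(\rho m_h,B),$$

so $m_h\le B$. Hence $|y_u|^2\le\rho^hB\phi_u$.

Put $\kappa=1-\lambda+\lambda\rho^h<1$. By convexity, if all errors used in an update satisfy $|e_v|^2\le B\phi_v$, the new error satisfies this bound with $\kappa B$ in place of $B$. In particular, a bound $B$ that holds for the initial data holds at all times.

Set $t_0=0$, and suppose that the bound $\kappa^jB$ holds from time $t_j$ on. Eventually all time stamps in use are at least $t_j$. Once every node has updated after that moment, at a time $t_{j+1}$, the bound $\kappa^{j+1}B$ holds from then on. This proves convergence. For a $\tau$-bounded schedule we can take $t_{j+1}=t_j+\tau+1$, which gives the rate. □

## 4 Examples of Divergence

The first two examples use the following test.

**Lemma 5.** *OSE diverges under constant delay $\tau$ if $H$ has an eigenvalue $\mu\ne1$ with*

$$\operatorname{Re}\frac{1+\tau\lambda}{\lambda(1-\mu)}<\frac{\tau+1}2. \tag{11}$$

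*In particular, if $\operatorname{Re}\mu>1$, it diverges for all $\lambda$ and $\tau$.*

*Proof.* Suppose that all trajectories are bounded. By linearity this also holds for complex initial data. Let the guesses have zero error, and let $e(0)$ be an eigenvector for $\mu$. Then $e(t)=f(t)e(0)$ with $f$ bounded, and for $|z|>1$, (4) gives

$$p(z)\sum_{t\ge0}f(t)z^{-t}=z^{\tau+1},\qquad p(z)=z^{\tau+1}-(1-\lambda)z^\tau-\lambda\mu.$$

So all roots $z_j$ of $p$ lie in the closed unit disk, and none equals 1. Each satisfies $\operatorname{Re}(1-z_j)^{-1}\ge1/2$. This contradicts (11), because

$$\sum_j\frac1{1-z_j}=\frac{p'(1)}{p(1)}=\frac{1+\tau\lambda}{\lambda(1-\mu)}.\qquad\square$$

### 4.1 Graphs with an Obstruction

*Proof of Theorem 1(b).* We take $k=2$; for larger $k$, append an identity block to every weight. On the obstruction, put

$$W_{aw}=\begin{bmatrix}10&19\\19&37\end{bmatrix},\qquad W_{bd}=\begin{bmatrix}10&11\\11&13\end{bmatrix},$$

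$$W_{wb}=m\operatorname{diag}(9,1),\qquad W_{wc}=m\operatorname{diag}(1,9),\qquad W_{bc}=m^2I.$$

Give every other adjacent pair of $\mathbf G$ the weight $\eta I$. All these weights are positive definite for $m,\eta>0$. Define

$$Y=(W_{wb}+W_{wc})^{-1}W_{wb}=\begin{bmatrix}0.9&0\\0&0.1\end{bmatrix},\qquad Z=(W_{aw}+W_{bd})^{-1}W_{bd}=\begin{bmatrix}1.7&1.6\\-0.8&-0.7\end{bmatrix}.$$

*Step 1: $\eta\to0$ with $m$ fixed.* Write $J=J_0+\eta J_1$, where $J_0$ consists of the five displayed edges. Fix any local problem. Let $y^\eta$ be its solution, and let $y^0$ minimize $J_0$ under the same constraints. Comparing the two gives

$$J_1(y^\eta)\le J_1(y^0),\qquad J_0(y^\eta)\le J_0(y^0)+\eta J_1(y^0).$$

Since $J_0+J_1$ is positive definite, $y^\eta$ stays bounded, and its limit points minimize $J_0$. Thus, along some sequence $\eta\to0$, $H$ converges to a matrix $H^0$. Moreover, $(H^0x)_u$ is the $u$-component of a minimizer of $J_0$ in the local problem of $u$.

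Let $\Gamma=\{a,b,c,d\}$ if $dw$ is an edge, and $\Gamma=\{a,b,c,d,w\}$ otherwise. The local problem of each $u\in\Gamma$ fixes at least one of the five nodes, and those that it fixes all belong to $\Gamma$. The five edges form a connected graph, so the fixed values determine the minimizer of $J_0$ on the five nodes. Therefore $H^0_{uv}=0$ for $u\in\Gamma$ and $v\notin\Gamma$. Every eigenvalue of $H^0_{\Gamma\Gamma}$ is thus an eigenvalue of $H^0$.

*Step 2: $m\to\infty$.* We compute the rows of $H^0_{\Gamma\Gamma}$.

- For $u=a$, the nodes $b,c$ are fixed and $a,w$ are free. In $J_0$, node $d$ is coupled only to $b$. Hence $y_a=y_w=Yx_b+(I-Y)x_c$.
- For $u=b$, only $a$ is fixed, so $y_b=x_a$.
- For $u=c$, the nodes $a,d$ are fixed and $w,b,c$ are free. Setting the free variables to zero shows that the minimum is $O(1)$. So the differences among $y_w,y_b,y_c$ tend to zero. Adding their three stationarity equations gives $W_{aw}(y_w-x_a)+W_{bd}(y_b-x_d)=0$. Hence $y_c\to(I-Z)x_a+Zx_d$.
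- For $u=d$, node $c$ is fixed and $b,d$ are free. Setting all free variables to $x_c$ shows that $m^2|y_b-x_c|^2=O(m)$. Hence $y_d=y_b\to x_c$.
- For $u=w$, when $w\in\Gamma$, only $d$ is fixed, so $y_w=x_d$.

Thus $H^0_{\Gamma\Gamma}$ has a limit $H^\infty$, and $x'=H^\infty x$ satisfies

$$x_a'-x_d'=Y(x_b-x_c),\qquad x_b'-x_c'=Z(x_a-x_d).$$

The map $x\mapsto(x_a-x_d,\,x_b-x_c)$ is onto. Every eigenvalue of $\left[\begin{smallmatrix}0&Y\\Z&0\end{smallmatrix}\right]$ is therefore an eigenvalue of $H^\infty$.

The matrix $YZ$ has trace $1.46$ and determinant $0.0081$. Its characteristic polynomial is negative at 1, so it has an eigenvalue $\nu>1$. Then $\sqrt\nu>1$ is an eigenvalue of $H^\infty$. By continuity of eigenvalues, we can choose first $m$ and then $\eta$ so that $H$ has an eigenvalue with real part greater than one. Lemma 5 applies. □

### 4.2 A Star

*Proof of Theorem 2(b).* Let $n_0,\dots,n_k$ be the unit vectors to the vertices of a regular simplex centered at the origin. Then $\sum_jn_j=0$ and $\sum_jn_jn_j^T=\frac{k+1}kI$.

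Join a center $w$ to leaves $0,\dots,k$ with weights $I+(m-1)n_jn_j^T$, where $m\ge1$. Join each leaf to a reference with weight $I$. Then $D_w=d_mI$, where $d_m=(k+1)(k+m-1)/k$.

Take $x_j=n_j$ and $x_w=0$. The local problem of leaf $j$ is solved by $y_j=\mu n_j$ and $y_w=m(\mu-1)n_j/d_m$, provided that $(m+1)\mu=m^2(\mu-1)/d_m$. The row of $H$ at $w$ is zero. So $H$ has the eigenvalue

$$\mu=-\frac{m^2}{(m+1)d_m-m^2},$$

which tends to $-k$ as $m\to\infty$. At $\mu=-k$, inequality (11) reads $\lambda(k+1+\tau(k-1))>2$. It therefore holds for all large $m$. □

*Remark 3.* For $k=2$ and $m=9$ we get $\mu=-27/23$. With $\lambda=0.9$, the value used in the simulations of [1], inequality (11) holds for every $\tau\ge1$. OSE then diverges without failures on four unknown nodes, although no error ellipse has axis ratio above three. □

### 4.3 Small Anisotropy

*Proof of Theorem 3(b).* Identify $\mathbb R^2$ with $\mathbb C$. Let $n$ be an even integer nearest to $5/\theta$. Put $\omega=\exp(i\pi/n)$ and $\delta=\theta^2/10$. The real-linear maps

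$$M_jx=x+\theta\omega^{2j}\bar x,\qquad j\in\mathbb Z_n,$$

are symmetric, have eigenvalues $1\pm\theta$, and sum to $nI$.

Take two copies of $\mathbb Z_n$, whose elements we call hubs. Join each hub $u$ of the first copy to each hub $v$ of the second through a new middle node, with weight $M_{u+v}$ on both edges. Join each hub to a reference with weight $n\delta I$.

Condition (5) holds with $g=1$ and $g=n\delta$ on the two kinds of edges. All row sums of $Q^2$ equal $1/(1+\delta)$. Hence $\gamma=1-(1+\delta)^{-1/2}>\theta^2/21$ for small $\theta$.

In the local problem of a hub, each middle node takes the mean of its two neighbors. The hub therefore computes

$$\frac1{n(1+2\delta)}\sum_{j\in\mathbb Z_n}M_jx_j,$$

where $x_j$ is its stored error for the hub reached through weight $M_j$.

Let $\sigma_r=\operatorname{sign}\sin(2\pi r/n)$, and divide time into phases of $L$ iterations. During phase $p\ge1$, that is, for $(p-1)L\le t<pL$, every hub uses the time stamp $L(p-2n+\sigma_{j-p})$ for $x_j$. The middle nodes use a constant delay. All delays are bounded. The time stamps are nondecreasing because consecutive values of $\sigma$ differ by at most one.

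Start all hubs with the same error, and let the guesses have zero error. The hubs then keep a common error. Write its value at time $pL$ as $\omega^pf_p$, with $f_p=0$ for $p<0$. With $\chi=(1-\lambda)^L$, equation (4) gives, for $p\ge1$,

$$f_p=\chi\omega^{-1}f_{p-1}+\frac{1-\chi}{n(1+2\delta)}\sum_{r\in\mathbb Z_n}\Big(\omega^{\sigma_r}f_{p-2n+\sigma_r}+\theta\omega^{2r-\sigma_r}\bar f_{p-2n+\sigma_r}\Big).$$

This is a time-invariant recursion $f_p=\sum_{l\ge1}A_lf_{p-l}$, with finitely many real $2\times2$ matrices $A_l$. Pairing $r$ with $-r$ gives

$$\sum_r\omega^{\sigma_r}=2+(n-2)\cos\frac\pi n,\qquad\sum_r\omega^{2r-\sigma_r}=2\sum_{r=1}^{n/2-1}\cos\frac{(2r-1)\pi}n=2\cos\frac\pi n.$$

When $\chi=0$, the eigenvalues of $\sum_lA_l$ are therefore

$$\mu_\pm=\frac{2+(n-2\pm2\theta)\cos(\pi/n)}{n(1+2\delta)}=1+\Big(\pm\frac25-\frac{\pi^2}{50}-\frac15\Big)\theta^2+O(\theta^3).$$

Since $\pi^2<10$, we have $\mu_-<1<\mu_+$ for small $\theta$. Thus $\det(I-\sum_lA_l)<0$ when $\chi=0$. By continuity this remains true for any given $\lambda$ once $L$ is large enough.

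It follows that $R(z)=I-\sum_lA_lz^{-l}$, which tends to $I$ as $z\to\infty$, is singular at some real $z>1$. If every trajectory were bounded, we would have $R(z)\sum_{p\ge0}f_pz^{-p}=f_0$ for every $f_0\in\mathbb R^2$. This is impossible for a singular $R(z)$. □

## 5 Conclusions

For vector-valued variables, the graph of unknown nodes decides whether damping can make OSE converge for all covariances. This is possible exactly when, after twins are merged, each component is triangle-free or complete multipartite. On triangle-free graphs the damping can be chosen from the dimension and the delay bound alone. On every graph, the blockwise condition $\theta^2<\gamma$ gives convergence for every damping and every admissible schedule.

Some questions remain open. Theorems 1 and 2 concern the two-hop algorithm, and we do not know their analogues for $h\ge3$. The constant-factor gaps in Theorems 2 and 3 are not closed. Finally, the lower bounds in those theorems allow messages to be delayed in transit, and better thresholds may hold when messages can only be lost.
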